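# HOW MUCH COVERAGE IS ENOUGH: COUNTS OF ORDER √κ DECIDE WHAT A JOINT MODEL CAN LEARN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two designs can observe every variable and every pair equally often and still carry very different information. We ask how far the counting must go before this becomes impossible. The answer is the square root of the condition number $\kappa$, in any dimension. For a Gaussian joint, we determine exactly how much two designs can differ when they co-observe every set of at most $k$ variables equally often. The factor is $\coth^2(k\operatorname{artanh}\kappa^{-1/2})$ for the mean. For the covariance it is the value of a one-variable approximation problem, of order $1+\kappa^2/k^4$. The same order of coverage suffices for log-concave joints with Hessian between $I$ and $\kappa I$, but convergence is slower: the worst factor for location is $1+\Theta((\sqrt\kappa-1)^2/k^2)$. Consequences follow for predictive risk, finite-sample testing and nonparametric efficiency bounds.

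## 1 INTRODUCTION

A design lists the variables that each training instance reveals. Its usual summary is coverage, the number of instances observing each variable and each pair. Anonymous (2026) showed that coverage fixes the trace of a Gaussian design's information operator but can miss most of what matters. At equal coverage, the cost of estimating a small variance $\varepsilon$ can differ by a factor of order $\varepsilon^{-2}$.

Counting triples would tell those two designs apart. Other designs agree on triples as well, and only all $2^m$ counts identify an arbitrary design on $m$ variables.

> Up to what order must the counts of two designs agree before the designs are equally informative? (Q)

Order $\sqrt\kappa$ is necessary and sufficient. At $\kappa=100$, designs that agree on pairs can differ by any factor below $10{,}000$ in their information about a Gaussian covariance. Agreement to order $10$ limits the factor to $22$, and agreement to order $40$ limits it to $1.16$, however many variables there are.

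Beyond the Gaussian family it is not obvious that any fixed order should suffice. Marginal densities have no closed form, and a score can contain interactions among all $m$ variables. We express the missing information through an operator on vector fields whose $j$-th power has degree at most $j+1$ in the observation pattern. A dimension-free regularity estimate then allows us to replace its inverse by a polynomial.

**Contributions.** Theorem 1 gives the exact Gaussian factor for every $k$ and $\kappa$. Corollary 2 carries it to risks and tests. Theorem 3 bounds the discrepancy for every smooth score of a log-concave joint, and Corollary 4 applies it to efficiency bounds. Theorem 5 gives matching relative bounds for location, showing that the exponential convergence of the Gaussian case fails in general.

## 2 RELATED WORK

**Coverage and co-observation.** The closest work is Anonymous (2026), from which we take the setting, the information operator and the example of an isolated low-variance direction. Its separation concerns $k=2$ and Gaussian joints. Covariance rates under missingness are usually stated through pairwise counts (Cai & Zhang, 2016).

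**Efficiency with missing data.** Nonparametric efficiency is governed by a weighted sum of conditional expectations (Robins et al., 1994). Berrett (2024) characterises the bound for general patterns and solves it for independent variables. Xu et al. (2025) expand the operator in counts of all orders. We bound what the high orders can contribute under dependence.

**Approximate inclusion–exclusion.** Linial & Nisan (1990) showed that intersections of order $\sqrt m$ determine the size of a union of $m$ sets up to a constant factor. Their upper bound is our factor for the Gaussian mean, with $m$ in place of $\kappa$. We borrow their combination of duality, symmetrisation and Chebyshev polynomials; Bogdanov et al. (2016) treat the duality in general. Doron et al. (2020) sparsify graphs with bounded independence. Yang et al. (2026) bound the Fisher information of quantum measurements by their projective design order. Neither concerns marginals of a joint law.

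**Variance representations.** Our log-concave argument starts from the formula of Helffer & Sjöstrand (1994). Its location case is a form of the variational formula for the Fisher information of a marginal (Ball et al., 2003). The additions here are an estimate across the observed coordinates and the resulting low-degree approximation in the pattern.

## 3 APPROACH: INFORMATION AS A POLYNOMIAL IN THE OBSERVATION PATTERN

### 3.1 Designs and coverage of order $k$

Instances are independent copies of $X\in\mathbb R^m$. A design, fixed in advance, has $n_S$ instances revealing $X_S$ for each pattern $S\subseteq[m]$. Empty patterns are allowed, and $n=\sum_Sn_S$. Designs $A$ and $B$ are **$k$-matched** if

$$\sum_{S\supseteq U}n^A_S=\sum_{S\supseteq U}n^B_S\qquad\text{whenever }|U|\le k.$$

Designs that are $k$-matched on blocks of variables are $k$-matched on coordinates, so all upper bounds cover blocks.

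A function of $S$ has *degree at most $k$* if it is a linear combination of the indicators $\mathbf 1\{U\subseteq S\}$ with $|U|\le k$. Such a function has the same total under $k$-matched designs. The coordinate projection $D_S$ has degree one, and the degree of a product is at most the sum of the degrees. Throughout, $\kappa>1$.

### 3.2 A one-variable problem gives the exact Gaussian factor

For a Gaussian with covariance $\Sigma$, the information about a mean direction $u$ and a symmetric covariance direction $\Delta$ is

$$\mathcal I^{(1)}(u)=\sum_Sn_S\,u_S^\top\Sigma_S^{-1}u_S,\qquad \mathcal I^{(2)}(\Delta)=\tfrac12\sum_Sn_S\operatorname{tr}\big[(\Sigma_S^{-1}\Delta_S)^2\big].$$

Subscripts denote subvectors and principal submatrices. The information operator $\mathcal M$ is defined by $\frac12\langle\Gamma,\mathcal M\Gamma\rangle=\mathcal I^{(2)}(\Sigma^{1/2}\Gamma\Sigma^{1/2})$. For $j\in\{1,2\}$ and $k\ge j$, put

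$$\rho_j(k,\kappa)=\min\big\{\rho:\ 1\le x^jq(x)\le\rho\text{ on }[1,\kappa]\text{ for some polynomial }q,\ \deg q\le k-j\big\}.\tag{1}$$

**Theorem 1** (The exact factor between $k$-matched designs)**.** **(i)** If $\Sigma$ has condition number at most $\kappa$ and $A,B$ are $k$-matched, then in every direction

$$\mathcal I^{(j)}_A\le\rho_j(k,\kappa)\,\mathcal I^{(j)}_B.$$

In particular, $\mathcal M_A\preceq\rho_2\mathcal M_B$. **(ii)** No smaller constant is valid in all dimensions. **(iii)** With $\theta=\operatorname{artanh}\kappa^{-1/2}$, we have $\rho_1=\coth^2(k\theta)$ and

$$\max\Big\{\coth^2(k\theta),\ \frac{\kappa^2}{2k^4}\Big\}\le\rho_2\le\coth^4\big(\lfloor k/2\rfloor\theta\big)\le\Big(1+\frac{9\kappa}{k^2}\Big)^2.$$

For pairs, $\rho_2=\kappa^2$. For $\kappa\ge2$ and $0<\delta\le1/2$, the least order guaranteeing a factor $1+\delta$ is $\Theta(\sqrt\kappa\log(1/\delta))$. Part (i) also applies to every structured submodel, since it holds direction by direction. The proof replaces each inverse by a polynomial, and a single isolated direction shows that nothing is lost. Appendix A gives the details.

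When $\mathcal M$ is invertible, the likelihood learner's leading covariance risk is $K=\frac12\operatorname{tr}\mathcal M^{-1}$ (Anonymous, 2026, Theorem 3).

**Corollary 2** (Risks and finite-sample tests inherit the factor)**.** Let $k\ge2$.

**(i)** Over all dimensions, covariances of condition number at most $\kappa$, and $k$-matched designs with invertible operators,

$$\rho_2\Big(k,\frac{(\kappa+1)^2}{4\kappa}\Big)\le\sup\frac{K_B}{K_A}\le\rho_2(k,\kappa).$$

Hence the supremum is $\Theta(1+\kappa^2/k^4)$.

**(ii)** Take two centred Gaussians of condition number at most $\kappa$, and $k$-matched designs $A,B$. If a test under $A$ distinguishes the Gaussians with error probabilities summing to $\eta$, then a test under $\lceil2\rho_2\rceil$ repetitions of $B$ has errors summing to at most $2\eta$.

The moment learner's leading risk depends only on counts up to order four (Anonymous, 2026, Appendix B.5). Thus it can tie two designs whose likelihood risks differ by a factor of order $\kappa^2$. Appendix A.4 proves the corollary.

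### 3.3 The same order suffices for log-concave joints

Let $\mathcal P_\kappa$ be the class of probability laws $\mu=e^{-V}dx$, in any dimension, with $V$ smooth and

$$I\preceq H:=\nabla^2V\preceq\kappa I.$$

Write $\|\cdot\|$ for the $L^2(\mu)$ norm, and $f\in H^1(\mu)$ when $f$ and $\nabla f$ are square integrable. If a parameter has complete-data score $f$, its score under pattern $S$ is $\mathbb E[f\mid X_S]$. The design's information about that parameter is therefore

$$\mathcal I(f)=\sum_Sn_S\operatorname{Var}\mathbb E[f\mid X_S].$$

**Theorem 3** (Coverage fixes the information in every smooth score)**.** For $\mu\in\mathcal P_\kappa$, $f\in H^1(\mu)$, $k\ge1$ and $k$-matched designs,

$$|\mathcal I_A(f)-\mathcal I_B(f)|\le n\left(\frac{\sqrt{\kappa\operatorname{Var}f}+\|\nabla f\|}{k+1}\right)^2.$$

No sparsity or bound on third derivatives is assumed. The missing information is an inverse quadratic form, but its operator has spectrum accumulating at zero. The proof, in Appendix B, uses a bound on the solution in place of a spectral gap.

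The nonparametric efficiency bound for estimating $\mathbb Ef$ is the largest Cramér–Rao bound over all scores:

$$\mathcal V(f)=\sup_{g\in L^2(\mu)}\frac{\operatorname{Cov}(f,g)^2}{\mathcal I(g)},\qquad 0/0:=0.$$

**Corollary 4** (Information fractions and efficiency bounds)**.** In Theorem 3, let $f$ be a nonconstant polynomial of degree $\ell$.

**(i)** The retained fractions of information $\mathcal I(f)/(n\operatorname{Var}f)$ under $A$ and $B$ differ by at most $(1+\sqrt\ell)^2\kappa/(k+1)^2$.

**(ii)** If a share $\pi>0$ of the instances of $A$ is complete, then

$$\mathcal V_A(f)\le\Big(1+\frac{(2+\sqrt\ell)^2\kappa}{\pi^2(k+1)^2}\Big)\mathcal V_B(f).$$

On quadratic scores, the fraction in (i) is the non-Gaussian counterpart of $\mathcal M/n$. Coverage of order $k$ fixes this whole operator to within $6\kappa/(k+1)^2$ in norm. Appendix B.4 proves both parts.

## 4 RESULTS AND ANALYSIS BEYOND THE GAUSSIAN RATE

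### 4.1 For location, the sharp rate is inverse quadratic

Shifting $\mu$ in direction $u$ has score $u\cdot\nabla V$. Let $R(k,\kappa)$ be the least constant such that $\mathcal I_A\le R\,\mathcal I_B$ for all these scores, all $\mu\in\mathcal P_\kappa$ and all $k$-matched designs.

**Theorem 5** (The worst log-concave factor)**.** For every $k\ge2$,

$$1+\frac{(\sqrt\kappa-1)^2}{1200\,k^2}\le R(k,\kappa)\le1+\frac{(\sqrt\kappa-1)^2}{(k-1)^2}.$$

Moreover, Theorem 3 is sharp up to an absolute constant for $2\le\kappa\le16k^2$.

This bound is relative, so it remains informative when each instance observes very little. Gaussians give $R\ge\rho_1\ge\kappa/k^2$, and are therefore asymptotically the worst case when $1\ll k\ll\sqrt\kappa$.

Above the threshold they are not. For $\kappa\ge2$ and $\delta\le1/2$, a factor $1+\delta$ requires order $\Theta(\sqrt{\kappa/\delta})$. The obstruction is a small ripple of frequency about $k$ in the density, which is washed out when a fraction of order $k^{-2}$ of the variables is hidden. Appendix B.3 proves the upper bound and Appendix C the lower bounds.

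### 4.2 Scope

The lower bounds are worst cases, with dimension and instance counts allowed to grow. A particular design may need far fewer counts. The constant $1200$ is not optimised, and the worst ratio of total risks is determined only up to constants.

No relative bound holds for arbitrary scores. On $k+1$ independent standard Gaussians, the design of all even-size patterns and the design of all odd-size patterns are $k$-matched. Only one of them carries information about $x_1\cdots x_{k+1}$.

## 5 CONCLUSION

Pairwise coverage is the second level of a hierarchy whose useful depth is $\sqrt\kappa$. Well below that order, the grouping of observations into instances can change the information by a large factor. Well above it, the counts settle the comparison. The remaining error decays exponentially for Gaussians, and as $k^{-2}$ for smooth scores of log-concave joints.

## A PROOFS FOR GAUSSIAN JOINTS

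Theorem 1 and Corollary 2 are proved here. We use two classical facts (Rivlin, 1990). If $\deg P\le k$ and $|P|\le1$ on $[-1,1]$, then $|P'|\le k^2$ there (Markov's inequality). Also $|P(x)|\le\mathsf T_k(x)$ for $x\ge1$, where $\mathsf T_k(\cosh y)=\cosh ky$ is the Chebyshev polynomial.

### A.1 From designs to polynomials

**Lemma A.1.** Let $F\le G$ be continuous on $[0,1]$, and let $k\ge0$. Suppose that

$$\sum_Sn_S^AF(|S|/m)\le\sum_Sn_S^BG(|S|/m)$$

for every $m$ and all $k$-matched designs on $m$ variables. Then some polynomial $p$ of degree at most $k$ satisfies $F\le p\le G$ on $[0,1]$.

*Proof.* Fix $m$. Suppose that no function of $S$ of degree at most $k$ lies between $F(|S|/m)$ and $G(|S|/m)$. Farkas' lemma gives nonnegative weights $a_S,b_S$, with equal counts to order $k$, such that $\sum a_SF>\sum b_SG$. Such matched weights form a rational polyhedral cone, so we may take them rational and preserve the strict inequality. Clearing denominators contradicts the hypothesis.

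Hence the function exists. Average it over permutations of $[m]$. The indicator $\mathbf 1\{U\subseteq S\}$ averages to $\binom{|S|}{|U|}/\binom m{|U|}$, so we obtain a polynomial $p_m$ of degree at most $k$ lying between $F$ and $G$ at all points $i/m$. Interpolation at $k+1$ uniformly separated grid points bounds its coefficients as $m\to\infty$. Take a convergent subsequence. □

### A.2 The factor and its optimality

Rescale so that $I\preceq\Sigma\preceq\kappa I$. Every $\Sigma_S$ then has spectrum in $[1,\kappa]$. Let $q$ attain (1).

For $j=1$, the quantity $u_S^\top q(\Sigma_S)u_S$ lies between $1$ and $\rho_1$ times the information of pattern $S$. It has degree at most $k$, because $u_S^\top\Sigma_S^iu_S=u^\top D_S(\Sigma D_S)^iu$. Its common total under $A$ and $B$ is at least $\mathcal I_A^{(1)}$ and at most $\rho_1\mathcal I_B^{(1)}$.

For $j=2$, define

$$Q(x,y)=\int_0^1q(\tau x+(1-\tau)y)\,d\tau=\sum_{i+l\le k-2}c_{il}x^iy^l.$$

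Feynman's identity $\int_0^1(\tau x+(1-\tau)y)^{-2}d\tau=1/(xy)$ gives $1\le xyQ(x,y)\le\rho_2$ on $[1,\kappa]^2$. In an orthonormal eigenbasis of $\Sigma_S$, with eigenvalues $\lambda_a$,

$$\sum_{i,l}c_{il}\operatorname{tr}(\Sigma_S^i\Delta_S\Sigma_S^l\Delta_S)=\sum_{a,b}Q(\lambda_a,\lambda_b)(\Delta_S)_{ab}^2.$$

The right side lies between $1$ and $\rho_2$ times $\operatorname{tr}[(\Sigma_S^{-1}\Delta_S)^2]$. Each trace on the left equals $\operatorname{tr}[D_S(\Sigma D_S)^i\Delta D_S(\Sigma D_S)^l\Delta]$, which has degree at most $i+l+2\le k$. Summing over instances proves (i).

For (ii), take $v=m^{-1/2}\mathbf 1$ and $\Sigma=\kappa I-(\kappa-1)vv^\top$. Put $t=|S|/m$ and $x=\kappa-(\kappa-1)t$, so that $\Sigma_Sv_S=xv_S$. The pattern's information is $t/x$ for $u=v$, and $\frac12(t/x)^2$ for $\Delta=vv^\top$.

If a factor $\rho$ is always valid, Lemma A.1 gives a polynomial of degree at most $k$ with

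$$(t/x)^j\le p(t)\le\rho(t/x)^j.$$

Thus $t^j$ divides $p$. The quotient, written as a polynomial in $x$, is feasible in (1). Hence $\rho\ge\rho_j$.

### A.3 Evaluating the factor

For $j=1$, the constraint says that $r(x)=1-2xq(x)/(1+\rho)$ satisfies $|r|\le(\rho-1)/(\rho+1)$ on $[1,\kappa]$. Among polynomials of degree at most $k$ with $r(0)=1$, the least maximum is $1/\mathsf T_k(\frac{\kappa+1}{\kappa-1})=1/\cosh(2k\theta)$. Solving gives $\rho_1=\coth^2(k\theta)$.

If $q$ is feasible for $j=2$, then $xq$ is feasible for $j=1$, so $\rho_2\ge\rho_1$. Squaring an optimiser gives $\rho_2(k,\kappa)\le\rho_1(\lfloor k/2\rfloor,\kappa)^2$. The last upper bound follows from $\lfloor k/2\rfloor\ge k/3$ and

$$\coth^2(i\theta)\le1+\frac1{i^2\sinh^2\theta}=1+\frac{\kappa-1}{i^2}.$$

It remains to prove $\rho_2\ge\kappa^2/(2k^4)$, and we may assume $2k^4<\kappa^2$. Let $P=x^2q$ be optimal, and put $M=\max_{[0,\kappa]}|P|$. Since $P(0)=P'(0)=0$, two applications of Markov's inequality give $|P|\le2k^4M/\kappa^2<M$ on $[0,1]$. The maximum is therefore attained in $[1,\kappa]$, so $1\le P(1)\le2k^4\rho_2/\kappa^2$. □

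### A.4 Risks and tests

**Risks.** Inverting $\mathcal M_A\preceq\rho_2\mathcal M_B$ and taking traces gives the upper bound. For the lower bound, we make a single covariance entry dominate the risk.

Put $c=(\kappa-1)/(\kappa+1)$. Take two independent Gaussian vectors, indexed by $0,1,\dots,m$ and $0',1',\dots,m'$, each with covariance

$$\begin{pmatrix}1&cv^\top\\cv&I\end{pmatrix}.$$

The joint condition number is $\kappa$. For $S\subseteq[m]$, let $\hat S=S\cup S'$. Given $(k-2)$-matched designs $A_0,B_0$ on $[m]$, build $A$ from:

- the patterns $\hat S\cup\{0,0'\}$ and $\hat S$, for each instance $S$ of $A_0$;
- the patterns $\hat S\cup\{0\}$ and $\hat S\cup\{0'\}$, for each instance $S$ of $B_0$.

Build $B$ with the roles exchanged. For a set $U$ missing $0$ or $0'$, the contributions to the difference of counts cancel. If $|U|\le k$ and $U$ contains both, at most $k-2$ other indices remain. So $A$ and $B$ are $k$-matched.

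Only the patterns $\hat S\cup\{0,0'\}$ inform the direction $\Delta=e_0e_{0'}^\top+e_{0'}e_0^\top$. The variance of $X_0$ given $X_S$ is $1-c^2t$, with $t=|S|/m$. Each such pattern therefore contributes $F(t)=(1-c^2t)^{-2}$.

Add to both designs $N$ instances omitting only $0$ and $N$ omitting only $0'$. This adds $N\mathcal N$ to the operator, where $\mathcal N\succeq0$ has kernel spanned by the unit whitened version $e$ of $\Delta$. Block inversion gives $\operatorname{tr}(\mathcal M+N\mathcal N)^{-1}\to1/\langle e,\mathcal Me\rangle$ as $N\to\infty$. Hence

$$K_B/K_A\longrightarrow\sum_Sn_S^{A_0}F\Big/\sum_Sn_S^{B_0}F.$$

If $\rho$ bounds all risk ratios, Lemma A.1 gives $F\le p\le\rho F$ with $\deg p\le k-2$. Substitute $x=(1-c^2t)/(1-c^2)$. This yields $\rho\ge\rho_2(k,1/(1-c^2))$, and $1/(1-c^2)=(\kappa+1)^2/(4\kappa)$.

**Tests.** The function $\Phi(\Sigma)=-\frac12\sum_Sn_S\log\det\Sigma_S$ has Hessian $\mathcal I^{(2)}$. By Theorem 1, $\rho_2\Phi_B-\Phi_A$ is convex on the convex cone $\{\Sigma\succ0:\lambda_{\max}\le\kappa\lambda_{\min}\}$.

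The Hellinger affinity $\alpha=\int\sqrt{p_0p_1}$ of the two data laws satisfies

$$-\log\alpha=\tfrac12\Phi(\Sigma_0)+\tfrac12\Phi(\Sigma_1)-\Phi\big(\tfrac12(\Sigma_0+\Sigma_1)\big).$$

Convexity gives $\alpha_B^{\rho_2}\le\alpha_A$. The least sum of errors, $\int\min(p_0,p_1)$, lies between $\alpha^2/2$ and $\alpha$. Affinities multiply under repetition, so $r\ge2\rho_2$ repetitions of $B$ achieve at most $\alpha_B^r\le\alpha_A^2\le2\eta$. □

## B PROOFS FOR LOG-CONCAVE JOINTS

Here we establish Theorem 3, Corollary 4 and the upper bound of Theorem 5. Write $T=[m]\setminus S$. Let $W$ be the space of vector fields with components in $H^1(\mu)$, with inner product

$$\langle w,y\rangle_W=\kappa\,\mathbb E[w\cdot y]+\sum_{i=1}^m\mathbb E[\partial_iw\cdot\partial_iy].$$

Smooth compactly supported fields are dense in $W$, by cutoff and mollification. Define

$$a_T(w,y)=\mathbb E[w^\top Hy]+\sum_{i\in T}\mathbb E[\partial_iw\cdot\partial_iy].$$

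Since $(H-I)(\kappa I-H)\succeq0$, we have pointwise

$$\kappa|w|^2+|Hw|^2\le(\kappa+1)\,w^\top Hw.\tag{2}$$

We use three standard facts about a law with smooth potential $V$ and $\nabla^2V\succeq I$ (Bakry et al., 2014).

- The Brascamp–Lieb inequality is $\operatorname{Var}g\le\mathbb E[\nabla g^\top(\nabla^2V)^{-1}\nabla g]$. It implies the Poincaré inequality $\operatorname{Var}g\le\|\nabla g\|^2$.
- For $L=-\sum_i\partial_i^2+\nabla V\cdot\nabla$, the semigroup $e^{-\tau L}$ multiplies Lipschitz constants by at most $e^{-\tau}$.
- Bochner's identity is $\|Lg\|^2=\|\nabla^2g\|^2+\mathbb E[\nabla g^\top\nabla^2V\nabla g]$. We apply it only to polynomials.

### B.1 The representing field is regular in every coordinate

**Lemma B.1.** Let $f$ be smooth and Lipschitz. There is $z\in D_TW$ such that

$$a_T(z,y)=\mathbb E[\nabla f\cdot y]\quad(y\in D_TW),\qquad a_T(z,z)=\mathbb E\operatorname{Var}(f\mid X_S),\tag{3}$$

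and

$$\|\partial_iz\|^2\le\operatorname{Var}\big(\partial_if-(Hz)_i\big)\qquad(i\in S).\tag{4}$$

*Proof.* If $T$ is empty, take $z=0$. Otherwise let $\mu_s$ be the law of $X_T$ given $X_S=s$, with operator $L_s$. Its potential has Hessian $H_{TT}\succeq I$. Put $\Lambda=\operatorname{Lip}f$ and

$$\phi_s=\int_0^\infty e^{-\tau L_s}\big(f(s,\cdot)-\mu_sf\big)\,d\tau.$$

This function is $\Lambda$-Lipschitz, solves $L_s\phi_s=f(s,\cdot)-\mu_sf$, and is smooth by elliptic regularity. Set $z(s,\cdot)=\nabla_T\phi_s$, with zero components in $S$. Differentiation gives

$$L_sz+H_{TT}z=\nabla_Tf.\tag{5}$$

Thus $|z|\le\Lambda$ and $|L_sz|\le(1+\kappa)\Lambda$. For a cutoff $0\le\chi\le1$ with $|\nabla\chi|\le1$, integrate $\chi^2z\cdot L_sz$ by parts. The quantity $Y^2=\int\chi^2|\nabla_Tz|^2d\mu_s$ satisfies $Y^2\le(1+\kappa)\Lambda^2+2\Lambda Y$. Hence $\int|\nabla_Tz|^2d\mu_s$ is bounded uniformly in $s$.

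Next let $e$ be a unit vector supported on $S$, and write $\delta_hg=(g(\cdot+he)-g)/h$. Subtracting the equations at $s+he$ and $s$ shows that $\psi=(\phi_{s+he}-\phi_s)/h$ satisfies

$$L_s\psi=g_h-\text{constant},\qquad g_h=\delta_hf-(\delta_h\nabla_TV)\cdot z(\cdot+he).$$

Here $|g_h|\le(1+\kappa)\Lambda$. Since $\psi$ is Lipschitz and $\mu_s$ has all moments, integration by parts gives $\int|\nabla_T\psi|^2d\mu_s=\operatorname{Cov}_{\mu_s}(g_h,\psi)$. Cauchy–Schwarz and Poincaré then yield

$$\int|\delta_hz|^2d\mu_s\le\operatorname{Var}_{\mu_s}g_h.$$

In particular $s\mapsto z(s,\cdot)$ is continuous in $L^2_{\rm loc}$, so $z$ is jointly measurable. Averaging over $s$ gives $\|\delta_hz\|^2\le\operatorname{Var}_\mu g_h$.

Take $e=e_i$ and let $h\to0$. Translates of the bounded field $z$ converge in $L^2(\mu)$, so $g_h\to\partial_if-(Hz)_i$ in $L^2(\mu)$. Weak compactness of the difference quotients proves (4), and so $z\in W$.

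Testing (5) against compactly supported fields gives the first identity in (3), which extends by density. The second follows from $\operatorname{Var}_{\mu_s}f=\int fL_s\phi_s\,d\mu_s=\int\nabla f\cdot z\,d\mu_s$. □

### B.2 A low-degree approximation to the missing information

Let $b\in W$ represent the functional $y\mapsto\mathbb E[\nabla f\cdot y]$.

**Lemma B.2.** For each $N\ge1$ there are operators $O_S$ on $W$, independent of $f$ and of degree at most $N-1$ in $S$, such that

$$0\le a_T(z,z)-\langle b,O_Sb\rangle_W\le\|z\|_W^2/N^2.$$

*Proof.* Let $\mathsf H$ and $\mathsf L_T$ be the operators on $W$ representing the two terms of $a_T$. The first does not depend on $S$, and the second has degree one. The map $D_T$ is an orthogonal projection on $W$. It commutes with $\mathsf L_T$, which acts on each component separately.

Put $C=D_T(\mathsf H+\mathsf L_T)D_T$ and $G=\mathsf HD_T+\mathsf L_T$. Then $0\preceq C\preceq I$, and (3) reads $Cz=D_Tb$. From $C=D_TG=CD_T$, induction gives $C^iD_T=D_TG^i$. This has degree at most $i+1$.

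The Fejér polynomial

$$r(x)=\frac{1-\mathsf T_N(1-2x)}{2N^2}$$

lies in $[0,N^{-2}]$ on $[0,1]$, with $r(0)=0$ and $r'(0)=1$. Write $r(x)=x-x^2q(x)$, where $\deg q\le N-2$ and $q=0$ if $N=1$. Then $O_S=q(C)D_T$ has degree at most $N-1$. Since $C$ commutes with $D_T$,

$$a_T(z,z)-\langle b,O_Sb\rangle_W=\langle z,(C-C^2q(C))z\rangle_W=\langle z,r(C)z\rangle_W.$$

The spectral theorem finishes the proof. □

**Proof of Theorem 3.** By density, assume that $f$ is smooth and Lipschitz. Since $z=D_Tz$ and $H_{TT}\succeq I$, we have $|D_THz|^2\ge z^\top Hz$. Subtracting this from (2) gives

$$\kappa|z|^2+|D_SHz|^2\le\kappa\,z^\top Hz.$$

By (4), $\|\nabla_Sz\|\le\|D_SHz\|+\|\nabla f\|$. Therefore

$$\|z\|_W\le\big(\kappa\|z\|^2+\|\nabla_Tz\|^2+\|D_SHz\|^2\big)^{1/2}+\|\nabla f\|\le\sqrt{\kappa\,a_T(z,z)}+\|\nabla f\|.$$

Also $a_T(z,z)\le\operatorname{Var}f$. Apply Lemma B.2 with $N=k+1$. The function $\operatorname{Var}f-\langle b,O_Sb\rangle_W$ has degree at most $k$. It exceeds $\operatorname{Var}\mathbb E[f\mid X_S]$ by an amount between $0$ and $(\sqrt{\kappa\operatorname{Var}f}+\|\nabla f\|)^2/(k+1)^2$. Sum over the two designs. □

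### B.3 The relative bound for location

Let $J_S=\operatorname{Var}\mathbb E[u\cdot\nabla V\mid X_S]$ and $\bar u=D_Su$. Integration by parts gives $\mathbb E[\partial_iV\mid X_S]=0$ for $i\in T$. We may therefore compute $J_S$ from $f=\bar u\cdot\nabla V$.

For this function, $\nabla f=H\bar u$ and $\operatorname{Var}f=\mathbb E[\bar u^\top H\bar u]=a_T(\bar u,\bar u)$. Its representer $b=\mathsf HD_Su$ has degree one.

Put $w=\bar u-z$. By (3), $a_T(w,z)=0$, and hence

$$J_S=a_T(\bar u,\bar u)-a_T(z,z)=a_T(w,w)=\bar u\cdot\mathbb E[Hw].$$

The fields $\bar u$ and $z$ occupy disjoint components, so $\|z\|^2=\|w\|^2-|\bar u|^2$. By (4), $\|\nabla_Sz\|^2\le\|Hw\|^2-|\mathbb E[Hw]|^2$. Using (2),

$$\begin{aligned}\|z\|_W^2&\le\kappa\|w\|^2+\|Hw\|^2+\|\nabla_Tw\|^2-\big(\kappa|\bar u|^2+|\mathbb E[Hw]|^2\big)\\&\le(\kappa+1)J_S-2\sqrt\kappa\,J_S=(\sqrt\kappa-1)^2J_S.\end{aligned}$$

Apply Lemma B.2 with $N=k-1$. The function $p(S)=\mathbb E[\bar u^\top H\bar u]-\langle b,O_Sb\rangle_W$ has degree at most $k$, and

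$$J_S\le p(S)\le\Big(1+\frac{(\sqrt\kappa-1)^2}{(k-1)^2}\Big)J_S.$$

Summation proves the upper bound of Theorem 5. □

### B.4 Polynomial scores and efficiency bounds

A polynomial of degree at most $\ell$ satisfies

$$\|\nabla f\|^2\le\ell\kappa\operatorname{Var}f.\tag{6}$$

This is trivial for $\ell=0$. Inductively, applying it to each $\partial_if$ gives $\|\nabla^2f\|^2\le(\ell-1)\kappa\|\nabla f\|^2$. Bochner's identity then gives $\|Lf\|^2\le\ell\kappa\|\nabla f\|^2$. Now (6) follows from $\|\nabla f\|^2=\operatorname{Cov}(f,Lf)$ and Cauchy–Schwarz. With Theorem 3, this proves Corollary 4(i).

For (ii), centre $f$. Write $E_S=\mathbb E[\,\cdot\mid X_S]$ and $\pi_S=n_S^A/n$. Define $M=\sum\pi_SE_S$ on functions and $\widetilde M=\sum\pi_SD_SE_S$ on vector fields. Both lie between $\pi I$ and $I$ in $L^2(\mu)$. For $h=M^{-1}f$ and $\nu=\mathbb E[fh]$,

$$\mathcal V_A(f)=\nu/n,\qquad\mathcal I_A(h)=n\nu,\qquad\|f\|^2\le\nu,\qquad\|h\|^2\le\nu/\pi.$$

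We need a bound on $\nabla h$. Differentiation under the integral gives

$$\nabla E_Sg=D_SE_S\nabla g-c_S(g),\qquad c_S(g)=\operatorname{Cov}(g,D_S\nabla V\mid X_S).$$

Brascamp–Lieb gives $\operatorname{Cov}(\nabla_SV\mid X_S)\preceq E_S[H_{ST}H_{TT}^{-1}H_{TS}]\preceq\kappa I$. Thus $\|c_S(g)\|\le\sqrt\kappa\|g\|$, and the identity extends from smooth compactly supported $g$ to $H^1(\mu)$.

For $g_i=(I-M)^if$, we obtain $\|g_i\|\le(1-\pi)^i\|f\|$ and $\|\nabla g_{i+1}\|\le(1-\pi)\|\nabla g_i\|+\sqrt\kappa\|g_i\|$. So $h=\sum_ig_i$ converges in $H^1(\mu)$, and

$$\widetilde M\nabla h=\nabla f+\sum_S\pi_Sc_S(h).$$

Put $\xi^2=\sum\pi_S\|D_SE_S\nabla h\|^2\ge\pi\|\nabla h\|^2$. Pair the last display with $\nabla h$, using $c_S=D_SE_Sc_S$. This gives $\xi^2\le\|\nabla f\|\|\nabla h\|+\sqrt\kappa\|h\|\xi$. By (6),

$$\|\nabla h\|\le\frac{\|\nabla f\|}{\pi}+\sqrt{\frac\kappa\pi}\,\|h\|\le\frac{(1+\sqrt\ell)\sqrt{\kappa\nu}}{\pi}.$$

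Theorem 3 now bounds $\mathcal I_B(h)$ by $n\nu$ times the factor in (ii). Finally, $\mathcal V_B(f)\ge\nu^2/\mathcal I_B(h)$. □

## C THE RIPPLED CONSTRUCTION

Only the lower bounds of Theorem 5 remain. If $\kappa>16k^2$, Theorem 1 gives $R\ge\coth^2(k\theta)\ge\kappa/k^2$, which suffices. Assume now that $\kappa\le16k^2$.

**The law.** Set

$$a=\frac{\kappa+1}2,\qquad\omega^2=8k^2,\qquad\epsilon=\frac{\kappa-1}{4\omega^2}\le\frac12.$$

Let $\varphi_a$ be the centred normal density with precision $a$, and let $Y$ have density $\varphi_a(y)(1+\epsilon\sin\omega y)$. Its potential has second derivative

$$a+\epsilon\omega^2\frac{\sin\omega y+\epsilon}{(1+\epsilon\sin\omega y)^2}.$$

Since $|\sin\omega y+\epsilon|\le1+\epsilon\sin\omega y$, this is within $2\epsilon\omega^2=(\kappa-1)/2$ of $a$.

Take $v=m^{-1/2}\mathbf 1$ and $X=Yv+Z$, with $Z\sim N(0,I-vv^\top)$ independent of $Y$. The law of $X$ is in $\mathcal P_\kappa$. So is the Gaussian law obtained by replacing $\epsilon$ with $0$.

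**Information of a pattern.** Shift $X$ along $v$, and let $t=|S|/m>0$. The part of $X_S$ orthogonal to $v_S$ is independent noise, unaffected by the shift. The remaining statistic $v_S\cdot X_S/t$ is $Y$, plus the shift, plus independent normal noise of variance $\sigma=(1-t)/t$.

Put $\lambda=1/(1+a\sigma)$ and $\epsilon_t=\epsilon e^{-\omega^2\lambda\sigma/2}$. Gaussian convolution shows that the unshifted statistic has density $\varphi_{\lambda a}\,g$, where $g(y)=1+\epsilon_t\sin\lambda\omega y$. Its location information is

$$F(t)=\lambda a+\int\varphi_{\lambda a}\big(g'^2/g-g''\big).$$

The Gaussian law has information $F_0(t)=\lambda a$. Symmetrising in $y$,

$$\Psi(t):=F(t)-F_0(t)=\epsilon_t^2\lambda^2\omega^2\int\varphi_{\lambda a}(y)\frac{\cos^2\lambda\omega y}{1-\epsilon_t^2\sin^2\lambda\omega y}\,dy.$$

The integral lies in $[1/2,1]$. Hence $F$ and $F_0$ are continuous on $[0,1]$ with value $0$ at $0$, and $\Psi(1)\ge\epsilon^2\omega^2/2$.

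Let $t_*=\cosh^{-2}(1/(2k))$. For $t\le t_*$ we have $\sigma\ge\sinh^2(1/(2k))\ge1/(4k^2)$, so $\omega^2\sigma\ge2$. Consequently,

$$0\le\Psi(t)\le\epsilon^2\omega^2\lambda^2e^{-2\lambda}\le e^{-2}\epsilon^2\omega^2\qquad(0\le t\le t_*).$$

**No polynomial follows the jump.** Suppose that both laws satisfy $\mathcal I_A\le\mathcal I_B+n\delta$ for this shift, for all $m$ and all $k$-matched designs. Apply Lemma A.1 to $(F,F+\delta)$ and to $(F_0,F_0+\delta)$. Subtracting the two polynomials gives $P$ of degree at most $k$ with $|P-\Psi|\le\delta$ on $[0,1]$.

Since $\mathsf T_k(2/t_*-1)=\cosh1$, the Chebyshev bound on $[0,t_*]$ gives

$$\tfrac12\epsilon^2\omega^2-\delta\le P(1)\le\cosh(1)\big(e^{-2}\epsilon^2\omega^2+\delta\big).$$

This forces $\delta\ge\epsilon^2\omega^2/9=(\kappa-1)^2/(1152k^2)$. One of the two laws therefore admits $k$-matched designs with

$$\mathcal I_A-\mathcal I_B>\frac{n(\kappa-1)^2}{1200k^2}.\tag{7}$$

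The score $f=v\cdot\nabla V$ has $\operatorname{Var}f\le\kappa$, so $\mathcal I_B\le n\kappa$. Since $(\kappa-1)^2/\kappa\ge(\sqrt\kappa-1)^2$, inequality (7) proves the lower bound on $R$.

Also $\|\nabla f\|\le\kappa$, so the bound of Theorem 3 for this score is at most $4n\kappa^2/(k+1)^2$. For $\kappa\ge2$, inequality (7) matches it up to an absolute constant. □
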